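# LONG FORWARD STEPS IN THE HYBRID VISCOSITY METHOD FOR ZEROS OF MONOTONE OPERATORS AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng's explicit hybrid viscosity algorithm finds a common solution of two monotone inclusions and countably many fixed point problems in a Hilbert space. Its forward steps $\rho_n$ are required to stay below $2\alpha$, where $\alpha$ is the modulus of inverse-strong monotonicity. We prove strong convergence beyond this bound, with no further assumption on the operators. First, under mild control conditions, the steps may vary arbitrarily between a positive constant and an explicit value $\rho^*$, which is itself allowed and exceeds $2\alpha$ when the relaxation parameter is positive. Every larger constant step can cause divergence. Second, a step of any size $\rho_n$ is allowed if it follows $K\rho_n^4$ steps that are uniformly below $2\alpha$, during which the viscosity weights are small and the parameters vary slowly. In particular, the steps may be unbounded. An example with two bounded linear operators shows that the exponent $4$ cannot be lowered.

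**Keywords.** Forward-backward splitting; Long steps; Maximal monotone operator; Meir-Keeler contraction; Viscosity approximation; $W$-mapping.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping $T:C\to C$ is nonexpansive if it is $1$-Lipschitz, and $\mathrm{Fix}(T)$ stands for its fixed point set. A mapping $F:C\to H$ is $\alpha$-inverse-strongly monotone ($\alpha$-ism), where $\alpha>0$, if
$$\langle Fx-Fy,x-y\rangle\ge\alpha\|Fx-Fy\|^2,\quad\forall x,y\in C.$$
For maximal monotone operators $B$ and $G$, we write $J_\rho=(I+\rho B)^{-1}$ and $Q_\eta=(I+\eta G)^{-1}$. Given nonexpansive mappings $T_i:C\to C$ and weights $\lambda_i\in(0,1)$, the $W$-mappings of Shimoji and Takahashi [16] are defined by
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.$$

In 2000, Moudafi [15] used a contraction $f$ to select a fixed point of a nonexpansive mapping. Marino and Xu [14] added a strongly positive operator $A$ in 2006, and Suzuki [19] admitted Meir-Keeler contractions in 2007. In 2013, Takahashi [21] applied the method to common zeros of $F+B$ and $G$. In 2022, Cheng [8] combined these ingredients in the algorithm
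$$\begin{cases}y_n=J_{\rho_n}(I-\rho_nF)Q_{\eta_n}x_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)W_ny_n.\end{cases}\tag{1.1}$$
By [8, Theorem 3.5], $\{x_n\}$ converges strongly to the point $\omega$ determined by
$$\omega\in\Gamma:=\bigcap_{i\ge1}\mathrm{Fix}(T_i)\cap(F+B)^{-1}0\cap G^{-1}0,\qquad\langle(A-\gamma f)\omega,z-\omega\rangle\ge0,\quad\forall z\in\Gamma.\tag{1.2}$$
That theorem assumes that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_n$ stays away from $0$ and $1$, $\eta_n$ stays away from $0$, the increments of $\rho_n$ and $\eta_n$ vanish, and
$$0<a\le\rho_n\le b<2\alpha.\tag{1.3}$$

Several of these conditions have been relaxed for related schemes. The results of Aoyama and Kohsaka [2] and Aoyama and Toyoda [3] need no conditions on increments. Recently, Sulaver treated general weights in the $W$-mappings [17] and vanishing resolvent parameters [18]. All these arguments use the fact that the step without viscosity does not increase the distance to a solution.

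Two ways of exceeding $2\alpha$ are known in other settings. Under-relaxed forward-backward splitting allows steps below $4\alpha$, by the composition rules for conically averaged mappings of Bartz, Dao and Phan [4] and Giselsson and Moursi [10]. In convex minimization, occasional very long steps were analyzed by Grimmer [11], Altschuler and Parrilo [1], and Bok and Altschuler [6]. Those analyses use function values, which problem (1.2) does not provide.

Our aim is to remove the upper bound in (1.3) without changing the algorithm or restricting the operators. Put
$$\rho^*(\beta)=2\alpha\Big(1+\frac{\beta(1-\lambda_1)}{1+\beta-\lambda_1}\Big),\tag{1.4}$$
and call the index $n$ *long* if $\rho_n>\rho^*(\beta_n)$. Under the control conditions (C1) and (C2) of Section 3, which are weaker than those of [8], we prove the following.

- If no index is long, then $x_n\to\omega$. Every constant step above $\rho^*(\beta)$ fails for some linear problem. The open range below $\rho^*$ can be derived from the composition rules in [4, 10], while its endpoint needs an additional argument.
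- Convergence persists with infinitely many long indices, and even with $\sup\rho_n=\infty$. It suffices that each long index $n$ be preceded by $K\rho_n^4$ steps satisfying (1.3), with small $\alpha_j$ and slowly varying parameters in the sense of (C4). This is our main result, Theorem 3.4.
- The spacing $\rho_n^4$ is optimal up to the constant factor (Theorem 3.7).

Section 2 collects the tools. Section 3 contains the convergence theorem and the two sharpness theorems. Section 4 treats equilibrium, variational inequality and split feasibility problems, and Section 5 gives examples of step size schedules.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Standard facts on monotone operators and their firmly nonexpansive resolvents are taken from [5]. A mapping $f:H\to H$ is a Meir-Keeler contraction if, for each $\varepsilon>0$, there is $\delta>0$ such that $\|x-y\|<\varepsilon+\delta$ implies $\|f(x)-f(y)\|<\varepsilon$.

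We call the data of (1.1) *admissible* if the following hold:

- each $T_i:C\to C$ is nonexpansive, and $0<\lambda_i\le\bar\lambda<1$;
- $F:C\to H$ is $\alpha$-ism, $B$ and $G$ are maximal monotone with domains in $C$, and $\Gamma\ne\emptyset$;
- $f$ is a Meir-Keeler contraction, $A$ is bounded and linear, $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$, and $0<\gamma\le\bar\gamma$.

Throughout, $\Phi=A-\gamma f$ and $\mu=\lambda_1/(1-\lambda_1)$.

**Proposition 2.1.** [19] *If $f$ is a Meir-Keeler contraction on $H$ and $\varepsilon>0$, then there is $k\in(0,1)$ such that $\|f(x)-f(y)\|\le k\|x-y\|$ whenever $\|x-y\|\ge\varepsilon$.*

Hence $\Phi$ is Lipschitz and strictly monotone, and for each $\varepsilon>0$ there is $\nu\in(0,1)$ with
$$\langle\Phi x-\Phi y,x-y\rangle\ge\nu\big(\|x-y\|^2-\varepsilon/4\big),\quad\forall x,y\in H.\tag{2.1}$$
In particular, $\Phi$ is coercive. As $\Gamma$ is closed and convex, (1.2) has exactly one solution $\omega$.

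**Lemma 2.2.** (Demiclosedness principle [5]) *If $T:C\to C$ is nonexpansive, $v_n\in C$, $v_n\rightharpoonup q$ and $v_n-Tv_n\to0$, then $q\in\mathrm{Fix}(T)$.*

**Lemma 2.3.** *Let $\Psi_\rho=J_\rho(I-\rho F)$. Then $\mathrm{Fix}(\Psi_\rho)=(F+B)^{-1}0$. For $u,u'\in C$, $x\in H$ and positive parameters,*
$$\|\Psi_\rho u-\Psi_\rho u'\|^2\le\|u-u'\|^2-\rho(2\alpha-\rho)\|Fu-Fu'\|^2,\tag{2.2}$$
$$\|\Psi_{\rho'}u-\Psi_\rho u\|\le\Big|1-\frac{\rho'}{\rho}\Big|\,\|u-\Psi_\rho u\|,\qquad\|Q_{\eta'}x-Q_\eta x\|\le\Big|1-\frac{\eta'}{\eta}\Big|\,\|x-Q_\eta x\|.\tag{2.3}$$

*Proof.* The first assertion and (2.2) are standard. If $y=\Psi_\rho u$, then $(u-y)/\rho-Fu\in By$. Thus $y=J_{\rho'}\big(y+\frac{\rho'}{\rho}(u-y)-\rho'Fu\big)$, and the nonexpansiveness of $J_{\rho'}$ gives the first inequality in (2.3). The same argument with $F=0$ gives the second. □

The following descent estimate appears in [17, Theorem 3.1]. We include its short proof.

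**Lemma 2.4.** *Let $y\in C$, $p\in\bigcap_i\mathrm{Fix}(T_i)$, $h_k=T_kU_{n,k+1}y-y$ and $\Delta=\|y-p\|^2-\|W_ny-p\|^2$. Then*
$$\Delta\ge\sum_{k=1}^n\lambda_1\cdots\lambda_k(1-\lambda_k)\|h_k\|^2.$$
*Consequently,*

*(i) $\|W_ny-y\|^2\le\mu\Delta$;*

*(ii) $\|W_ny-W_{n-1}y\|^2\le\bar\lambda^n(1-\bar\lambda)^{-1}\Delta$ for $n\ge2$;*

*(iii) $\|T_iy-y\|^2\le c_i\Delta$ for $n>i$, where $c_i$ depends only on $\lambda_1,\dots,\lambda_{i+1}$.*

*Proof.* The numbers $\Delta_k=\|y-p\|^2-\|U_{n,k}y-p\|^2$ satisfy $\Delta_{n+1}=0$ and
$$\Delta_k\ge\lambda_k\Delta_{k+1}+\lambda_k(1-\lambda_k)\|h_k\|^2.$$
Iterating gives the estimate. For (i)–(iii), use, respectively, $W_ny-y=\lambda_1h_1$, $\|W_ny-W_{n-1}y\|\le\lambda_1\cdots\lambda_n\|h_n\|$ and $\|T_iy-y\|\le\|h_i\|+\|h_{i+1}\|$. □

## 3. Main Results

Fix $0<a\le b<2\alpha$ and $\bar\beta\in[0,1)$. An index $n$ is *short* if $\rho_n\le b$. Since $\rho^*\ge2\alpha$, no short index is long. For a constant $K$ to be chosen in Lemma 3.3, put
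$$t_n=1-\beta_n,\qquad\hat\alpha_n=\alpha_n/t_n,\qquad M_n=\lceil K\rho_n^4\rceil.$$
We use the following conditions.

**(C1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

**(C2)** $0\le\beta_n\le\bar\beta$, $\rho_n\ge a$, $\inf_n\eta_n>0$ and $\liminf_n(\beta_n+|\rho_n-2\alpha|)>0$.

**(C3)** For every sufficiently large long index $n$, we have $M_n<n$, and the indices $n-M_n,\dots,n-1$ are short.

**(C4)** $M_n\delta_n\to0$ along the long indices, where $\delta_n$ is the largest of the numbers
$$\alpha_j,\quad\big|\hat\alpha_{j+1}^{1/2}-\hat\alpha_j^{1/2}\big|,\quad|\eta_{j+1}-\eta_j|\qquad(n-M_n\le j\le n-1)$$
and $|\rho_{j+1}-\rho_j|$ $(n-M_n\le j\le n-2)$.

Conditions (C3) and (C4) are void if only finitely many indices are long.

In Lemmas 3.1–3.3, the data are admissible, (C1) and (C2) hold, and $\{x_n\}$ is generated by (1.1). The letter $c$ denotes positive constants depending only on $\alpha,a,b,\bar\beta,\lambda_1$. The letter $c'$ denotes positive constants that may depend on all the data, but not on the iteration index. Both may change from line to line. Put
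$$u_n=Q_{\eta_n}x_n,\quad D_n=Fu_n-F\omega,\quad R_n=x_n-W_ny_n,\quad E_n=\|x_n-\omega\|^2,\quad N_n=(1+E_n)^{1/2}.$$
Then (1.1) becomes
$$x_{n+1}=x_n-t_nR_n-\alpha_ng_n,\qquad g_n=\Phi x_n-AR_n.\tag{3.1}$$
Define the residual $r_n\ge0$ by
$$r_n^2=\|x_n-u_n\|^2+\|u_n-y_n\|^2+\|D_n\|^2+\|R_n\|^2+\big(\|y_n-\omega\|^2-\|W_ny_n-\omega\|^2\big).$$
Finally, let $\Theta_n=2\rho_n^2\|D_n\|^2$ if $n$ is long and $\Theta_n=0$ otherwise, and define $L_n$ by
$$\|x_n-t_nR_n-\omega\|^2=E_n+\Theta_n-L_n.\tag{3.2}$$
We shall show that the possible increase $\Theta_n$ at a long index is offset by the decreases $L_j$ at the short indices before it.

**Lemma 3.1.** *We have $L_n\ge0$ for all $n$. Moreover,*

*(i) $r_n^2\le cL_n$ if $n$ is short or long;*

*(ii) $r_n^2\le c(N_n^2+L_n)$ for all $n$;*

*(iii) along any subsequence on which $L_n/N_n^2\to0$, we have $r_n/N_n\to0$;*

*(iv) if $r_n\to0$ and $x_n\rightharpoonup q$ along a subsequence, then $q\in\Gamma$.*

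*Proof.* We omit the index $n$ from the parameters. Put
$$z_0=x_n-\omega,\quad z_1=u_n-\omega,\quad z_2=z_1-\rho D_n,\quad z_3=y_n-\omega,\quad z_4=W_ny_n-\omega,$$
and let $d_i=z_i-z_{i-1}$, $d=z_4-z_0$ and $\tau=1-2\alpha/\rho$. Firm nonexpansiveness of the resolvents, inverse-strong monotonicity of $F$ and Lemma 2.4(i) show that the numbers
$$\begin{aligned}s_1&=\|z_0\|^2-\|z_1\|^2-\|d_1\|^2,&s_2&=\|z_1\|^2-\|z_2\|^2+\tau\|d_2\|^2,\\ s_3&=\|z_2\|^2-\|z_3\|^2-\|d_3\|^2,&s_4&=\|z_3\|^2-\|z_4\|^2-\mu^{-1}\|d_4\|^2\end{aligned}$$
are nonnegative. Let $s$ be their sum. Since $\rho\ge a$, we have $r_n^2\le c(s+\sum_i\|d_i\|^2)$. Expanding $\|\beta z_0+tz_4\|^2$ in (3.2) gives
$$\frac{L_n-\Theta_n}{t}=s+\|d_1\|^2+\|d_3\|^2+\mu^{-1}\|d_4\|^2+\beta\|d\|^2-\tau\|d_2\|^2.\tag{3.3}$$
If $n$ is short, then $-\tau\ge2\alpha/b-1>0$. If $n$ is long, then $\Theta_n=2\|d_2\|^2$ and $t\tau<1$. This proves (i), and with it $L_n\ge0$, (ii) and (iii) for long indices.

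Suppose now that $n$ is not long. Put $\sigma=(1+\beta(2+\mu))^{-1}$ and $v=-\beta\sigma d_2$. The inequality $\rho\le\rho^*(\beta)$ is equivalent to $\tau\le\beta\sigma$. Since $d_1+d_3+d_4=d-d_2$, identity (3.3) can be written as
$$\frac{L_n}{t}=s+\|d_1-v\|^2+\|d_3-v\|^2+\mu^{-1}\|d_4-\mu v\|^2+\beta\|d-\sigma d_2\|^2+(\beta\sigma-\tau)\|d_2\|^2.\tag{3.4}$$
Hence $L_n\ge0$. Also $\rho\le3\alpha$, so $\|z_i\|\le4\|z_0\|$ for all $i$. This gives (ii).

For (iii), divide all vectors by $N_n$, and all $s_i$ by $N_n^2$. The vectors are then bounded, and every term on the right of (3.4) tends to zero. In particular, $d_4-\mu d_3\to0$. From $s_3=-2\langle d_3,z_3\rangle$ and $s_4=-2\langle d_4,z_3\rangle-(1+\mu^{-1})\|d_4\|^2$, we obtain
$$(1+\mu^{-1})\|d_4\|^2=\mu s_3-s_4-2\langle d_4-\mu d_3,z_3\rangle\to0.$$
Thus $d_4$, $v$, $d_1$ and $d_3$ tend to zero. It follows that $\beta\sigma\|d_2\|^2=-\langle v,d_2\rangle\to0$, and then $\tau\|d_2\|^2\to0$. Since $\sigma\ge(3+\mu)^{-1}$ and $|\tau|\ge|\rho-2\alpha|/(3\alpha)$, the last condition in (C2) yields $d_2\to0$. This proves (iii).

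In (iv), we have $u_n\rightharpoonup q$ and $y_n\rightharpoonup q$. The vectors $(x_n-u_n)/\eta_n\in Gu_n$ tend to zero, so $0\in Gq$. By (2.3), $\|\Psi_au_n-u_n\|\le2\|u_n-y_n\|\to0$. By Lemma 2.4(iii), $T_iy_n-y_n\to0$ for each $i$. Lemma 2.2 now gives $q\in\Gamma$. □

The next lemma uses a subsequence argument in the spirit of Maingé [13].

**Lemma 3.2.** *For each $\varepsilon>0$, there is $\nu\in(0,1)$ such that, for all large $n$,*
$$E_{n+1}\le E_n+\Theta_n-\tfrac12L_n-\nu\alpha_n(E_n-\varepsilon).$$

*Proof.* By (3.1), (3.2) and $\|\Phi x_n\|\le c'N_n$,
$$E_{n+1}\le E_n+\Theta_n-L_n-2\alpha_n\langle\Phi x_n-\Phi\omega,x_n-\omega\rangle+\alpha_n\chi_n,\tag{3.5}$$
where
$$\chi_n=-2\langle\Phi\omega,x_n-\omega\rangle+c'(r_nN_n+r_n^2+\alpha_nN_n^2).$$
We claim that, for each $\varepsilon'>0$ and all large $n$,
$$\alpha_n\chi_n\le\tfrac12L_n+\varepsilon'\alpha_nN_n^2.\tag{3.6}$$
Otherwise, both $\alpha_n\chi_n>L_n/2$ and $\chi_n>\varepsilon'N_n^2$ hold along a subsequence. Lemma 3.1(ii) gives $\chi_n\le c'(N_n^2+L_n)$. So the first inequality implies $L_n/N_n^2\to0$, and hence $r_n/N_n\to0$. The second then implies, eventually,
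$$-2\langle\Phi\omega,x_n-\omega\rangle\ge\tfrac12\varepsilon'N_n^2.$$
The left side is at most $2\|\Phi\omega\|N_n$. Thus the subsequence is bounded, and $r_n\to0$ along it. By Lemma 3.1(iv), it has a weak cluster point $q\in\Gamma$. This point satisfies $\langle\Phi\omega,q-\omega\rangle<0$, which contradicts (1.2). So (3.6) holds.

To finish, take $\nu$ from (2.1), choose $\varepsilon'=\nu\min\{1,\varepsilon/2\}$, and substitute (2.1) and (3.6) into (3.5). □

The following lemma is the main estimate. For a long index $n$, put
$$m=\lfloor M_n/2\rfloor,\qquad I_n=\{n-m,\dots,n-1\}.$$

**Lemma 3.3.** *There is $K>0$, depending only on $\alpha,a,b,\bar\beta,\lambda_1$, with the following property. If (C3) and (C4) hold, then there are numbers $\varepsilon_n\to0$ such that, for all large long indices $n$,*
$$\Theta_n\le\frac14\sum_{j\in I_n}\big(L_j+\varepsilon_n\alpha_jN_j^2\big).$$

*Proof.* Since $\rho_n>2\alpha$, we can take $K$ so large that $m\ge4$ and $m\ge K\rho_n^4/3$. Put $\delta=\delta_n+\bar\lambda^{n/4}$. As $m<n/2$, we have $m\delta\to0$ and $\bar\lambda^{j/2}\le\delta$ for $j\in I_n$. Define
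$$\varepsilon_n=(m\delta)^{1/2},\qquad Y=\sum_{j\in I_n}(r_j^2+\varepsilon_n\alpha_jN_j^2),\qquad\zeta_j=(r_j^2+\alpha_jN_j^2)^{1/2},$$
and
$$w_j=\frac{x_j-x_{j+1}}{t_j}=R_j+\hat\alpha_jg_j.$$
For $j\in I_n$, we have $\alpha_j\le\delta$, so $\|w_j\|\le r_j+c'\delta^{1/2}\zeta_j$. Hence, for large $n$,
$$\sum_{j\in I_n}\|w_j\|^2\le3Y.\tag{3.7}$$

First, we show that, with $\kappa=a(2\alpha-b)$,
$$\big(\|w_{j+1}\|^2+\kappa\|D_{j+1}-D_j\|^2\big)^{1/2}\le\|w_j\|+e_j,\qquad e_j=c'\delta(\zeta_j+\zeta_{j+1}),\tag{3.8}$$
whenever $j,j+1\in I_n$. Put
$$u'=Q_{\eta_{j+1}}x_j,\qquad y'=\Psi_{\rho_{j+1}}u',\qquad h=W_jy_{j+1}-W_jy'.$$
The index $j+1$ is short, so (2.2) gives $\|h\|^2\le t_j^2\|w_j\|^2-\kappa\|Fu_{j+1}-Fu'\|^2$. By convexity of the squared norm,
$$\|(1-t_j)w_j-h\|^2\le(1-t_j)\|w_j\|^2+t_j^{-1}\|h\|^2\le\|w_j\|^2-\kappa\|Fu_{j+1}-Fu'\|^2.\tag{3.9}$$
On the other hand,
$$\begin{aligned}w_{j+1}&=(1-t_j)w_j-h-(W_{j+1}y_{j+1}-W_jy_{j+1})-(W_jy'-W_jy_j)+(\hat\alpha_{j+1}g_{j+1}-\hat\alpha_jg_j),\\ D_{j+1}-D_j&=(Fu_{j+1}-Fu')+(Fu'-Fu_j).\end{aligned}$$
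We estimate the terms that do not occur in (3.9). Lemma 2.4(ii) gives $\|W_{j+1}y_{j+1}-W_jy_{j+1}\|\le c'\delta r_{j+1}$. By (2.3) and the nonexpansiveness of $\Psi_{\rho_{j+1}}$,
$$\|u'-u_j\|+\|Fu'-Fu_j\|+\|y'-y_j\|\le c'\delta r_j.$$
Also, $\|\hat\alpha_iAR_i\|\le c'\delta r_i$ for $i=j,j+1$. Now let $i\in\{j,j+1\}$ be an index at which $\hat\alpha_i$ is the larger of the two values. Then $|\hat\alpha_{j+1}-\hat\alpha_j|\le2\delta\hat\alpha_i^{1/2}$. Since $\Phi$ is Lipschitz,
$$\|\hat\alpha_{j+1}\Phi x_{j+1}-\hat\alpha_j\Phi x_j\|\le2\delta\hat\alpha_i^{1/2}\|\Phi x_i\|+c'\delta\|w_j\|\le c'\delta(\zeta_j+\zeta_{j+1}).$$
These bounds, (3.9) and the triangle inequality in $H\times H$ prove (3.8).

Second, we show that $D_j$ has small quadratic variation on the last half of $I_n$. By the Cauchy-Schwarz inequality, for large $n$,
$$\Big(\sum_{j=n-m}^{n-2}e_j\Big)^2\le c'm\delta^2\sum_{j\in I_n}\zeta_j^2\le\frac Ym.$$
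By (3.7), there is $j_0$ with $n-m\le j_0\le n-\lceil m/2\rceil$ and $\|w_{j_0}\|^2\le6Y/m$. By (3.8) and Minkowski's inequality, the quantity
$$\Big(\|w_j\|^2+\kappa\sum_{i=j_0}^{j-1}\|D_{i+1}-D_i\|^2\Big)^{1/2}$$
increases by at most $e_j$ when $j$ is replaced by $j+1$. At $j=n-1$, it is therefore at most $4(Y/m)^{1/2}$. For the remaining increment, (2.3) gives, for large $n$,
$$\alpha\|D_n-D_{n-1}\|\le\|u_n-u_{n-1}\|\le\|w_{n-1}\|+c'\delta r_{n-1}\le5(Y/m)^{1/2}.$$
Hence
$$\sum_{j=j_0}^{n-1}\|D_{j+1}-D_j\|^2\le\frac{cY}{m}.\tag{3.10}$$

Finally, we bound $D_n$. Put $k=\lfloor\sqrt m\rfloor\le m/2$. Since $\sum_{j\in I_n}\|D_j\|^2\le Y$, some $j_1\in\{n-k,\dots,n-1\}$ satisfies $\|D_{j_1}\|^2\le Y/k$. As $j_1\ge j_0$, estimate (3.10) yields
$$\|D_n\|^2\le\frac{2Y}{k}+2k\,\frac{cY}{m}\le\frac{cY}{\sqrt m}.$$
Using $m\ge K\rho_n^4/3$ and Lemma 3.1(i), we obtain
$$\Theta_n=2\rho_n^2\|D_n\|^2\le\frac{c}{\sqrt K}\sum_{j\in I_n}\big(L_j+\varepsilon_n\alpha_jN_j^2\big).$$
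The constant $c$ does not depend on $K$, so it suffices to take $K\ge16c^2$. □

We can now prove the convergence theorem.

**Theorem 3.4.** *Let the data be admissible, let $0<a\le b<2\alpha$ and $\bar\beta\in[0,1)$, and let $K=K(\alpha,a,b,\bar\beta,\lambda_1)$ be the constant of Lemma 3.3. If (C1)–(C4) hold, then, for every $x_1\in H$, the sequence generated by (1.1) converges strongly to the unique solution $\omega$ of (1.2).*

*Proof.* Fix $\varepsilon\in(0,1)$ and take $\nu$ from Lemma 3.2. Put
$$\Lambda_j=\tfrac12L_j+\tfrac\nu2\alpha_j(E_j+\varepsilon)\ge0,\qquad\pi_j=\prod_{i<j}\big(1-\tfrac\nu2\alpha_i\big)^{-1}.$$
Lemma 3.2 says that $E_{j+1}-3\varepsilon\le(1-\frac\nu2\alpha_j)(E_j-3\varepsilon)+\Theta_j-\Lambda_j$ for all $j$ from some $j_*$ on. Equivalently,
$$\pi_{j+1}(E_{j+1}-3\varepsilon)\le\pi_j(E_j-3\varepsilon)+\pi_{j+1}(\Theta_j-\Lambda_j).\tag{3.11}$$
Since $E_j+\varepsilon\ge\varepsilon N_j^2$, Lemma 3.3 gives $\Theta_n\le\frac12\sum_{j\in I_n}\Lambda_j$ for all large long $n$. By (C1) and (C4), $\alpha_n+\sum_{j\in I_n}\alpha_j\to0$. So eventually $\pi_{n+1}\le2\pi_{j+1}$ for $j\in I_n$, and
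$$\pi_{n+1}\Theta_n\le\sum_{j\in I_n}\pi_{j+1}\Lambda_j.$$

For large long $n$, the set $I_n$ consists of short indices immediately preceding $n$, and $\min I_n>n/2$. These sets are therefore pairwise disjoint, and all but finitely many lie beyond $j_*$. It follows that the partial sums of $\sum_{j\ge j_*}\pi_{j+1}(\Theta_j-\Lambda_j)$ are bounded above. By (3.11), so is $\pi_j(E_j-3\varepsilon)$.

Condition (C1) gives $\pi_j\to\infty$, and thus $\limsup_jE_j\le3\varepsilon$. As $\varepsilon$ was arbitrary, $x_n\to\omega$. □

For bounded steps, (C4) follows from conditions on increments like those already imposed in [8].

**Corollary 3.5.** *Let the data be admissible, let (C1) and (C2) hold, and let $\rho_n\le\bar\rho<\infty$. Suppose that $\eta_{n+1}-\eta_n\to0$, and that $\rho_{n+1}-\rho_n\to0$ along those $n$ for which $n$ and $n+1$ are short. If every large long index is immediately preceded by $\lceil K\bar\rho^4\rceil$ short indices, then $x_n\to\omega$.*

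*Proof.* Here $\{M_n\}$ is bounded and $\delta_n\to0$, so (C3) and (C4) hold. □

We next show that (1.4) is the exact limit for steps that are taken at every iteration. Testing compositions on complex scalars is the idea behind scaled relative graphs; see [12].

**Theorem 3.6.** *Fix $\alpha>0$, the weights $\lambda_i$, and numbers $\beta\in[0,1)$ and $\rho>0$. Let $\beta_n\equiv\beta$, $\rho_n\equiv\rho$ and $\eta_n\equiv1$. Then (1.1) converges strongly to $\omega$ for all admissible data, all $x_1$ and all $\{\alpha_n\}$ satisfying (C1) if and only if*
$$\rho\le\rho^*(\beta)\quad\text{and}\quad(\beta,\rho)\ne(0,2\alpha).$$

*Proof.* Sufficiency is Theorem 3.4 with $a=b=\min\{\rho,\alpha\}$. For necessity, we take $C=H=\mathbb C$, viewed as a real space, with $A=I$, $\gamma=1$ and $T_i=I$ for $i\ge2$. In both cases below, $\Gamma=\{0\}$.

Case 1: $\beta=0$. Take $B=G=0$, $T_1=I$ and $F=I/\alpha$. If $\rho>2\alpha$ and $f=0$, then $x_{n+1}=(1-\alpha_n)(1-\rho/\alpha)x_n$, which is unbounded for $x_1\ne0$.

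If $\rho=2\alpha$, we meet the known insufficiency of (C1) for Halpern's iteration (cf. [20]). Take $f\equiv1$, $\alpha_n=1/n$ for even $n$, and $\alpha_n=2^{-n}$ for odd $n$. The numbers $v_n=(-1)^{n-1}x_n-1$ satisfy
$$v_{n+1}=(1-\alpha_n)v_n+((-1)^n-1)\alpha_n.$$
The last term is absolutely summable. So $v_n\to0$ and $|x_n|\to1$.

Case 2: $\beta>0$ and $\rho>\rho^*(\beta)$. Then $\tau:=1-2\alpha/\rho$ exceeds $\tau^*:=(2+\mu+1/\beta)^{-1}$. For $\theta>0$ and small real $\varphi$, let $\xi(\theta,\varphi)$ be the point near $1$ on the circle $|z-(1-\theta)|=\theta$ that has argument $\varphi$. Then
$$|\xi|^2=1-(\theta^{-1}-1)|1-\xi|^2=1-(\theta^{-1}-1)\varphi^2+o(\varphi^2).$$
For small $\varepsilon>0$, choose the operators so that $Q_1$, $I-\rho F$, $J_\rho$ and $W_n$ are the multiplications by
$$\xi(\tfrac12,\varepsilon),\qquad\xi\big(\tfrac{\rho}{2\alpha},-\tfrac{\varepsilon}{\tau^*}\big),\qquad\xi(\tfrac12,\varepsilon),\qquad\xi(\lambda_1,\mu\varepsilon),$$
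respectively. Then $B$ and $G$ are skew, while $T_1$ and $I-2\alpha F$ are rotations. So the data are admissible with $f=0$. The product $z$ of the four multipliers has argument $-\varepsilon/\beta$, and
$$|z|^2=1-\big(2+\mu-\tau/(\tau^*)^2\big)\varepsilon^2+o(\varepsilon^2).$$
Consequently,
$$|\beta+(1-\beta)z|^2=\beta+(1-\beta)|z|^2-\beta(1-\beta)|1-z|^2=1+(1-\beta)\frac{\tau-\tau^*}{(\tau^*)^2}\varepsilon^2+o(\varepsilon^2),$$
which exceeds $1$ for small $\varepsilon$. We have $x_{n+1}=(\beta+(1-\beta-\alpha_n)z)x_n$, and none of these factors vanishes, since $z\notin\mathbb R$ and $\beta>0$. Hence $|x_n|\to\infty$ for $x_1\ne0$. □

The last theorem of this section shows that the fourth power in (C3) is needed. In the construction, the iterate is transported along a line. It meets the region where $F$ acts only for about $\sqrt m$ out of $m$ steps, around the time of the long step. The link between averaged iterations and Bernoulli walks is familiar from Cominetti, Soto and Vaisman [9].

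**Theorem 3.7.** *Let $n_1<n_2<\cdots$ be positive integers. Put $m_k=n_k-n_{k-1}$ for $k\ge2$ and $m_1=m_2$, and suppose that $10^4\le m_k\le m_{k+1}\le2m_k$. Let $\beta_n\equiv\frac12$, $\eta_n\equiv1$, and*
$$\rho_{n_k}\ge10^6m_k^{1/4}\quad(k\ge1),\qquad\rho_n=1\quad\text{for all other }n.$$
*Suppose that $0<\alpha_n\le\frac14$ and that $\sum_{n<n_k}\alpha_n\le k$ for large $k$. Then there are admissible data with $\alpha=1$, $B=0$, $T_i=I$, $f=0$, $A=I$, and bounded linear $F$ and $G$, for which (1.1) has an unbounded orbit.*

*Proof.* First, we construct the operators. Let $C=H=\ell^2(\mathbb Z\times\mathbb N)$, with orthonormal basis $\{e_{j,k}\}$. We call $j$ the site and $k$ the level. Put $p_n=\frac13$ if $n$ is one of the $n_k$, and
$$p_n=\frac{1-2\alpha_n}{6(1-\alpha_n)}\in\Big[\frac19,\frac16\Big]$$
otherwise. Define
$$q_k=\sum_{n\le n_k}p_n,\qquad\Omega_k=\{j\in\mathbb Z:|j-q_k|\le4\sqrt{m_k}\}.$$
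Then $|\Omega_k|\le9\sqrt{m_k}$. The sets $\Omega_k$ are pairwise disjoint, because $q_{k+1}-q_k\ge m_{k+1}/9>8\sqrt{m_{k+1}}$. Choose $\varphi_k\in(0,\pi/2)$ with $\sin^2\varphi_k=(512|\Omega_k|)^{-1}$, so that $\sin\varphi_k\ge m_k^{-1/4}/68$.

The planes spanned by $e_{j,k}$ and $e_{j,k+1}$, where $j\in\Omega_k$, are mutually orthogonal. Let $U$ act on each of them as the rotation with
$$Ue_{j,k}=\cos\varphi_k\,e_{j,k}-\sin\varphi_k\,e_{j,k+1},$$
and as the identity on their orthogonal complement. Let $Se_{j,k}=e_{j+1,k}$, and put
$$Z=\tfrac13(2I+U),\qquad P=\tfrac13(2I+S),\qquad F=I-Z^*,\qquad G=(ZP)^{-1}-I.$$
The operators $Z$ and $P$ are invertible, and $F=\frac13(I-U^*)$ is $1$-ism. Moreover,
$$\|ZPx\|^2=\|x\|^2-2\|x-Px\|^2-2\|Px-ZPx\|^2\le\|x\|^2-\|x-ZPx\|^2.$$
Thus $G$ is maximal monotone, $Q_1=ZP$, and $G^{-1}0\subset\mathrm{Fix}(S)=\{0\}$. Hence $\Gamma=\{0\}$.

The operator $X=Z^*Z$ is diagonal. On the planes belonging to $\Omega_k$, its entries are $1-\frac49(1-\cos\varphi_k)\ge1-\frac49\sin^2\varphi_k$. All its other entries are $1$. Algorithm (1.1) reads
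$$x_{n+1}=\tfrac12x_n+\big(\tfrac12-\alpha_n\big)\big(\rho_nX-(\rho_n-1)Z\big)Px_n.\tag{3.12}$$

Second, we follow the highest occupied level. Take $x_1=e_{j,1}$ with $j\in\Omega_1$. A step with $\rho_n=1$ acts on each level separately. It sends a nonnegative vector $\xi$ on one level to
$$\tfrac12\xi+\big(\tfrac12-\alpha_n\big)XP\xi\ \ge\ (1-\alpha_n)X\big((1-p_n)I+p_nS\big)\xi,\tag{3.13}$$
where the inequality is coordinatewise. Any other step raises the highest occupied level by at most one. So $x_{n_k}$ is supported on the levels $1,\dots,k$. If $\xi_k$ is its part on level $k$, then (3.12) shows that level $k+1$ of $x_{n_k+1}$, as a function of the site, equals
$$\big(\tfrac12-\alpha_{n_k}\big)(\rho_{n_k}-1)\,\frac{\sin\varphi_k}{3}\,\mathbf 1_{\Omega_k}P\xi_k.\tag{3.14}$$
By induction, $\xi_k$ and the vector (3.14) are nonnegative. Let $\mathfrak m_k$ be the sum of the coordinates of (3.14). The choice of $x_1$ gives $\mathfrak m_1>0$.

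Third, we compare $\mathfrak m_{k+1}$ with $\mathfrak m_k$. Consider a walk that starts at a site $j\in\Omega_k$. At each time $n=n_k+1,\dots,n_{k+1}$, it independently moves one site to the right with probability $p_n$, and otherwise stays. After each of these steps except the last, it survives with probability equal to the entry of $X$ at its site on level $k+1$. We claim that it survives and ends in $\Omega_{k+1}$ with probability at least $1/32$.

Ignore the killing for the moment. The final site is $j+q_{k+1}-q_k+\Xi$, where $\Xi$ is a centered sum of $m_{k+1}$ independent Bernoulli variables. Its variance $v$ satisfies $1\le v\le m_{k+1}/4$, and $\mathbb E\Xi^4\le3v^2+v\le4v^2$. Hölder's inequality gives $\mathbb E|\Xi|\ge\sqrt v/2$. So the positive and negative parts of $\Xi$ each have mean at least $\sqrt v/4$. By the Cauchy-Schwarz and Chebyshev inequalities,
$$\mathbb P(\Xi>0)\ge\tfrac1{16},\qquad\mathbb P(\Xi<0)\ge\tfrac1{16},\qquad\mathbb P\big(|\Xi|>4\sqrt{m_{k+1}}\big)\le\tfrac1{64}.$$
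Since $|j-q_k|\le4\sqrt{m_{k+1}}$, the walk ends in $\Omega_{k+1}$ whenever $(j-q_k)\Xi\le0$ and $|\Xi|\le4\sqrt{m_{k+1}}$. This event has probability at least $3/64$.

The expected time spent at any one site is at most $9$. Hence the probability of being killed is at most
$$9\cdot\tfrac49\big(|\Omega_k|\sin^2\varphi_k+|\Omega_{k+1}|\sin^2\varphi_{k+1}\big)=\tfrac1{64}.$$
This proves the claim. By (3.13) and (3.14),
$$\frac{\mathfrak m_{k+1}}{\mathfrak m_k}\ge\frac{(\rho_{n_{k+1}}-1)\,m_{k+1}^{-1/4}}{4\cdot3\cdot68\cdot32}\prod_{n_k<n<n_{k+1}}(1-\alpha_n)\ge30\prod_{n_k<n<n_{k+1}}e^{-2\alpha_n}.$$

Finally, for large $k$, we obtain
$$\|x_{n_k+1}\|\ge\frac{\mathfrak m_k}{|\Omega_k|^{1/2}}\ge\frac{30^{k-1}e^{-2k}\,\mathfrak m_1}{3(2^km_1)^{1/4}}\to\infty.\qquad\square$$

**Remark 3.8.** (i) Under the hypotheses of [8, Theorem 3.5], every index is short, so that theorem is contained in Theorem 3.4. We did not use that $A$ is self-adjoint or that $\|A\|\le1$.

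(ii) In Theorem 3.7, take $n_k=km$, $\rho_{n_k}=10^6m^{1/4}$ and $\alpha_n=1/(n+3)$. Given any $p<4$ and any $K'>0$, this schedule satisfies (C1)–(C4) with $M_n=\lceil K'\rho_n^p\rceil$ once $m$ is large. Hence Theorem 3.4 and Corollary 3.5 are false for every exponent smaller than $4$.

(iii) We do not determine the best constant $K$, and we do not claim that (C4) is the weakest possible regularity condition. The results concern convergence, and no acceleration by long steps is asserted.

## 4. Applications

Let $\phi:C\times C\to\mathbb R$ satisfy the usual conditions: $\phi(x,x)=0$, $\phi(x,y)+\phi(y,x)\le0$, $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$, and $\phi(x,\cdot)$ is convex and lower semicontinuous. Put
$$EP(\phi)=\{x\in C:\phi(x,y)\ge0,\ \forall y\in C\},\qquad VI(C,F)=\{x\in C:\langle Fx,y-x\rangle\ge0,\ \forall y\in C\}.$$
Let $Q^\phi_\eta x$ be the unique $z\in C$ such that $\phi(z,y)+\eta^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$.

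**Theorem 4.1.** *Let $T_i,\lambda_i,F,f,A,\gamma$ be as in Section 2, and suppose that*
$$\Gamma=\bigcap_i\mathrm{Fix}(T_i)\cap VI(C,F)\cap EP(\phi)\ne\emptyset.$$
*If (C1)–(C4) hold, then algorithm (1.1) with $y_n=P_C(I-\rho_nF)Q^\phi_{\eta_n}x_n$ converges strongly to the solution of the variational inequality in (1.2) over this set $\Gamma$.*

*Proof.* By [22], $Q^\phi_\eta$ is the resolvent of a maximal monotone operator $G$ with domain in $C$ and $G^{-1}0=EP(\phi)$. Let $B$ be the normal cone operator of $C$. Then $J_\rho$ is the metric projection $P_C$, and $(F+B)^{-1}0=VI(C,F)$. Apply Theorem 3.4. □

**Theorem 4.2.** *Let $T_i,\lambda_i,B,G,f,A,\gamma$ be as in Section 2. Let $V\ne0$ be a bounded linear operator from $H$ into a Hilbert space $H_2$, and let $T:H_2\to H_2$ be nonexpansive. Suppose that*
$$\Gamma=\Big\{z\in\bigcap_i\mathrm{Fix}(T_i)\cap B^{-1}0\cap G^{-1}0:Vz\in\mathrm{Fix}(T)\Big\}\ne\emptyset.$$
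*If (C1)–(C4) hold with $\alpha=(2\|V\|^2)^{-1}$, then algorithm (1.1) with $F=V^*(I-T)V$ converges strongly to the solution of the variational inequality in (1.2) over this set $\Gamma$.*

*Proof.* By [23], $F$ is $(2\|V\|^2)^{-1}$-ism, and $(F+B)^{-1}0=B^{-1}0\cap V^{-1}\mathrm{Fix}(T)$ whenever the latter set is nonempty. Apply Theorem 3.4. □

## 5. Examples

In both examples, $\alpha=a=b=1$ and $\alpha_n=1/(n+3)$.

**Example 5.1.** Let $\beta_n\equiv\frac12$ and $\eta_n\equiv1$. Fix an integer $s\ge2$ and a number $r>0$. Put $\rho_n=k^r$ if $n=k^s$ with $k\ge k_0$, and $\rho_n=1$ otherwise. These steps are unbounded.

At $n=k^s$, the preceding gap is asymptotic to $sk^{s-1}$, and $M_n=O(k^{4r})$. If $r<(s-1)/4$, then (C3) holds, and $\delta_n=O(1/n)$ gives (C4). So (1.1) converges strongly for all admissible data. If $r>(s-1)/4$ and $k_0$ is large, Theorem 3.7 gives admissible data with an unbounded orbit. The critical growth exponent is therefore $(s-1)/4$.

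**Example 5.2.** Without long indices, Theorem 3.4 needs no condition on $\eta_{n+1}-\eta_n$. With long indices, that condition cannot be dropped, however large the fixed spacing is.

Let $C=H=\mathbb R^2$, $B=0$, $T_i=I$, $f=0$, $A=I$ and $\beta_n\equiv0$. Let $F=\mathrm{diag}(0,1)$ and $G=\varepsilon(I-\Pi)$, where $\Pi$ is the orthogonal projection onto the diagonal. Fix $m\ge3$. Put $\rho_n=10$ if $n\equiv1\pmod m$, and $\rho_n=1$ otherwise. Put $\eta_n=\varepsilon^{-2}$ if $n\equiv1,2\pmod m$, and $\eta_n=1$ otherwise.

Here $Q_\eta=\Pi+(1+\varepsilon\eta)^{-1}(I-\Pi)$. As $\varepsilon\to0$, the product of the matrices $(I-\rho_nF)Q_{\eta_n}$ over one period tends to
$$\mathrm{diag}(1,0)\,\Pi\,\mathrm{diag}(1,-9)\,\Pi,$$
whose eigenvalues are $-2$ and $0$. For small $\varepsilon$, the product thus has a real eigenvalue below $-3/2$. If $x_1$ is a corresponding eigenvector, then
$$\|x_{km+1}\|\ge(3/2)^k\prod_{n\le km}(1-\alpha_n)\,\|x_1\|\to\infty.$$
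For large $m$, every hypothesis of Theorem 3.4 holds except the bound on $|\eta_{j+1}-\eta_j|$ in (C4).
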